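\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BC}{\mathbf{C}}
\newcommand{\BH}{\mathbf{H}}
\newcommand{\BI}{\mathbf{I}}
\newcommand{\BK}{\mathbf{K}}
\newcommand{\BS}{\mathbf{S}}
\newcommand{\BT}{\mathbf{T}}
\newcommand{\TT}{\widetilde{\mathbf{T}}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\BY}{\mathbf{Y}}
\newcommand{\BZ}{\mathbf{Z}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

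\begin{document}
\title{Maximal Code Size up to a Factor $1+o(1)$ for Large Jacobi MIMO Channels With Proportional Blocklength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Jacobi multiple-input multiple-output (MIMO) channel models an optical fiber in which $M$ transmit and $N$ receive channels are selected from $n$ strongly coupled ones. When the blocklength $L$ is comparable to these numbers, the known bounds on the optimal average error probability disagree already at second order. This paper determines the maximal code size up to a factor $1+o(1)$. We assume quasi-static fading known to the receiver, a per-codeword energy constraint, a fixed signal-to-noise ratio, and a fixed average error probability in $(0,1)$. The dimensions $M,N,n,L$ grow with fixed ratios, and $M+N\le n$. The logarithm of the maximal code size is then the sum of a capacity term, a dispersion term, $\frac12\log(ML)$, an explicit constant, and a vanishing remainder. In particular, the upper bound of Zhang, Xu, Song, and Debbah is the exact limiting error probability at every second-order rate. The spherical Gaussian ensemble behind that bound is nevertheless suboptimal in the constant term, unless the error probability is $1/2$. The optimum is approached by slightly reshaping the singular values of the codewords.
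\end{abstract}

\section{Introduction}

Multicore and multimode fibers carry many spatial channels, which mix strongly as light propagates. Since little power is lost, the transfer matrix is nearly unitary~\cite{winzer}. If only some of the channels are addressed, the effective channel is a block of a random unitary matrix. Dar~\textit{et al.}~\cite{dar} analyzed this Jacobi multiple-input multiple-output (MIMO) model, and Karadimitrakis~\textit{et al.}~\cite{kara} obtained its outage probability in large dimensions. Both works let the codewords be arbitrarily long.

For memoryless channels, the cost of a finite blocklength (FBL) is known quite precisely. Hayashi~\cite{hayashi} and Polyanskiy~\textit{et al.}~\cite{ppv} found the dispersion of the additive white Gaussian noise (AWGN) channel, and Tan and Tomamichel~\cite{tan} settled its logarithmic term. Moulin~\cite{moulin} bounded the constant term for discrete channels, and Yavas~\textit{et al.}~\cite{yavas} did so for the AWGN channel. The latter bounds were narrowed in~\cite{narrow} by comparing cone packing with random spherical codes, a comparison in which Euler's constant appears (see also~\cite{zlatanov}).

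Less is known for large random MIMO channels. Yang~\textit{et al.}~\cite{yang} treated quasi-static fading with a fixed number of antennas. Hoydis~\textit{et al.}~\cite{hoydis} let the dimensions of a Rayleigh channel grow with the blocklength and obtained second-order bounds that do not meet. The work closest to ours is that of Zhang~\textit{et al.}~\cite{zhang} on the Jacobi channel. For the limiting optimal error probability $\Prob_{\mathrm e}(r)$ at second-order rate $r$, they gave
\begin{equation}\label{old}
\min\Bigl\{\Phi\Bigl(\frac{r}{\sqrt{\Xi_-}}\Bigr),\frac12\Bigr\}\le\Prob_{\mathrm e}(r)\le\Phi\Bigl(\frac{r}{\sqrt{\Xi_+}}\Bigr),\qquad \Xi_-<\Xi_+,
\end{equation}
by means of a central limit theorem (CLT) for the information density (ID) with error $\BO(L^{-1/4})$. We know of no published result that closes the gap in~\eqref{old} or goes beyond second order for this channel.

\textit{Challenges:} The variance of the ID depends on the singular values of the codeword, which the energy constraint does not determine. A sharp converse must weigh the benefit of an unusual spectrum against its cost in rate. Moreover, one nat of code size changes the error probability by only $\BO(1/L)$, so every approximation must be accurate to $o(1/L)$. Finally, the usual threshold converse ignores the overlap between the acceptance regions of different codewords, and this overlap affects the constant term.

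\textit{Contributions:} Under Assumption~A below (fixed noise level, proportional dimensions, and $M+N\le n$), we prove the following.
\begin{itemize}
\item[(i)] For codewords whose sample covariance has bounded spectral norm, the ID has an Edgeworth expansion with remainder $\BO(L^{-5/4})$. For these codewords the error in the CLT is $\BO(L^{-1})$.
\item[(ii)] For each fixed average error probability $\varepsilon\in(0,1)$, the logarithm of the maximal code size is determined up to $o(1)$. The converse covers all codes that meet the energy constraint. Consequently, the upper bound in~\eqref{old} is an equality for every real $r$.
\item[(iii)] For $\varepsilon\ne1/2$, the average performance of the spherical Gaussian ensemble misses the optimal constant term. An explicit tilt of the input distribution recovers the loss.
\end{itemize}

\textit{Paper Outline:} Section~\ref{sec_model} describes the channel and the coding problem. Section~\ref{sec_main} states the results, Section~\ref{sec_num} evaluates them in an example, and Section~\ref{sec_con} concludes. All proofs are in the appendices.

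\textit{Notations:} Logarithms are natural. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\|\cdot\|_p$ for the $L^p$ norm, and $\tr=M^{-1}\Tr$. A standard Gaussian matrix has independent $\mathcal{CN}(0,1)$ entries. The variable $\mathsf N$ is real standard normal, with density $\varphi$ and distribution function $\Phi$. Joint cumulants are denoted by $\cum$, the third cumulant by $\cum_3$, and Euler's constant by $\gamma_{\mathrm E}$. Positive constants $c,C$ do not depend on the dimensions and may change between lines. An event is \emph{negligible} if its probability is $\BO(M^{-l})$ for every $l$.

\section{System Model and Problem Formulation}\label{sec_model}

\subsection{Jacobi Model}
Let $\BH$ be an $N\times M$ block of an $n\times n$ Haar unitary matrix. It stays constant for $L$ channel uses and is known only to the receiver, which observes
\begin{equation}
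\mathbf R=\BH\BS+\sigma\BW .
\end{equation}
The noise $\BW\in\mathbb C^{N\times L}$ is standard Gaussian and independent of $(\BH,\BS)$. With $d=ML$, every codeword must lie in
\[
\mathcal S=\{\BS\in\mathbb C^{M\times L}:\|\BS\|_F^2\le d\}.
\]

\subsection{Information Density}
Put $\BA=(\BH\BH^H+\sigma^2\BI)^{-1/2}\BH$, $\BT=\BA^H\BA$, and $\TT=\BA\BA^H$. Note that $\|\BT\|\le(1+\sigma^2)^{-1}$. The whitened output is
\[
\BZ=(\BH\BH^H+\sigma^2\BI)^{-1/2}\mathbf R=\BA\BS+(\BI-\TT)^{1/2}\BW .
\]
We write $\Prob_\BS$ for the law of all variables when $\BS$ is fixed, and $\Q$ for their law when $\BS$ is standard Gaussian. Under $\Q$, the matrix $\BZ$ is standard Gaussian and independent of $\BH$. The ID is the log-likelihood ratio of $(\BH,\BZ)$ under these two laws:
\begin{equation}\label{id}
I=LJ+\|\BZ\|_F^2-\|(\BI-\TT)^{-1/2}(\BZ-\BA\BS)\|_F^2,\qquad J=\log\det(\BI+\sigma^{-2}\BH\BH^H).
\end{equation}
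It is $d$ times the ID of~\cite{zhang}. Its normalized version is $X=(I-L\E J)/\sqrt d$.

\subsection{Problem Formulation}
Let $\mathrm P^*_{\mathrm e}(G)$ be the infimum of the average error probability over all decoders and all codebooks of $G$ equiprobable codewords in $\mathcal S$. It is nondecreasing in $G$. We seek the asymptotics of $\mathrm P^*_{\mathrm e}(G)$ near capacity, and of
\[
G^*(\varepsilon)=\max\{G:\mathrm P^*_{\mathrm e}(G)\le\varepsilon\}.
\]

\section{Main Results}\label{sec_main}

\textbf{Assumption A.} The noise power $\sigma^2>0$ and the positive ratios $y_1=N/n$, $y_2=M/n$, $\beta=L/M$ are fixed, $y_1+y_2\le1$, and $M\to\infty$.

\subsection{Capacity Analysis}
Let $\lambda_\pm=(\sqrt{y_1(1-y_2)}\pm\sqrt{y_2(1-y_1)})^2$ and $\ell=(\lambda_+-\lambda_-)/4$. For $u>0$ define
\[
\Delta(u)=\sqrt{(u+\lambda_+)(u+\lambda_-)},\quad
w(u)=\frac{y_1+y_2+u-\Delta(u)}{2(1+u)},\quad
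\nu(u)=\frac{\sqrt{u+\lambda_+}-\sqrt{u+\lambda_-}}{\sqrt{u+\lambda_+}+\sqrt{u+\lambda_-}} .
\]
With $\nu_0=\nu(\sigma^2)$, set
\begin{gather*}
\overline C=\frac1{y_2}\int_{\sigma^2}^\infty\frac{w(u)}u\dd u,\qquad
m_1=\frac{w(\sigma^2)}{y_2},\qquad m_2=\frac{w(\sigma^2)+\sigma^2w'(\sigma^2)}{y_2},\\
V_1=-\log(1-\nu_0^2),\qquad
U_0=y_2\ell^2\int_{\sigma^2}^\infty\frac{u(1+u)}{\Delta(u)^5}\dd u,\qquad
U_1=\frac{\sigma^2\nu_0^2}{\Delta(\sigma^2)(1-\nu_0^2)},\\
U_2=\frac{y_2\nu_0^3}{2\ell^2}\Bigl[\frac{\lambda_+(1-\lambda_+)}{(1+\nu_0)^3}-\frac{\lambda_-(1-\lambda_-)}{(1-\nu_0)^3}\Bigr].
\end{gather*}

\begin{theorem}\label{th_mi}
Under Assumption A, $\E\tr\BT^k=m_k+\BO(M^{-2})$ for $k=1,2$, $\Var J=V_1+\BO(M^{-2})$, and
\[
M(\E J-M\overline C)\to U_0,\qquad \Cov(J,\Tr\BT)\to U_1,\qquad M\cum_3(J)\to U_2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app_mi}.\end{proof}

The limits $\overline C$ and $V_1$ are known~\cite{kara,zhang}, and cumulants of related Jacobi determinants were studied in~\cite{chen}. We need the further terms because each contributes a constant to $\log G^*(\varepsilon)$.

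\subsection{Edgeworth Expansion for ID}
Define
\begin{gather*}
V_2=2m_1-m_2,\qquad V_3=m_2-m_1^2,\qquad \Xi=\beta V_1+V_2+V_3,\\
\kappa=\beta^2U_2+6\beta(1-m_1)U_1+4m_1^3-6m_1^2 .
\end{gather*}
The $V_i$ are the variance terms of~\cite{zhang} in another parametrization, so that $\Xi_+=\Xi$ and $\Xi_-=\Xi-V_3$. The limiting spectrum of $\BT$ is not a point mass, and hence $0<m_1^2<m_2<m_1<1$.

For a codeword $\BS$, let $\BK=\BS\BS^H/L$. We compare its spectrum with that of a Gaussian codeword through
\[
\chi_k(\BS)=\Tr\BK^k-\E_\Q\Tr\BK^k,\qquad \chi(\BS)=|\chi_1|+|\chi_2|+|\chi_3| .
\]
Let $\mathcal S_B=\{\BS\in\mathcal S:\|\BK\|\le B\}$ and $\mathcal S_{B,B'}=\{\BS\in\mathcal S_B:\chi(\BS)\le B'\}$.

\begin{theorem}\label{th_id}
Let Assumption A hold and fix $B,B'$. Let $\mu_\BS,v_\BS,k_\BS$ be the first three cumulants of $X$ under $\Prob_\BS$. Uniformly over $\BS\in\mathcal S_B$ and $u\in\mathbb R$, we have $c\le v_\BS\le C$, $k_\BS=\BO(L^{-1})$, and
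\begin{gather}
\Prob_\BS\Bigl(\frac{X-\mu_\BS}{\sqrt{v_\BS}}\le u\Bigr)=\Phi(u)-\frac{k_\BS}{6v_\BS^{3/2}}(u^2-1)\varphi(u)+\BO(L^{-5/4}),\label{edge}\\
\mu_\BS=\E[\tr\BT]\,\frac{\|\BS\|_F^2-d}{\sqrt d},\qquad
v_\BS=\Xi+\frac{\beta V_3\chi_2}{M}+\BO\Bigl(\frac{|\chi_1|}M+\frac1{M^2}\Bigr).\label{meanvar}
\end{gather}
Moreover, $\sqrt d\,k_\BS\to\kappa$ uniformly on $\mathcal S_{B,B'}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app_id}.\end{proof}

\subsection{Optimal Error Probability and Maximal Code Size}
For real $x$, define
\begin{align}
c_0(x)&=\frac12\log\bigl(2\pi(V_2-m_1^2)\bigr)+\frac{1+m_2}2-\gamma_{\mathrm E}
+\frac{\kappa+3(V_2+V_3)-3m_2(1-m_1)^2}{6\Xi}\,(x^2-1),\\
c_1(x)&=\frac{\beta V_3^2}{4m_2^2\,\Xi}\,x^2 .
\end{align}

\begin{theorem}\label{th_main}
Let Assumption A hold.
\begin{itemize}
\item[(a)] Suppose that $\log G=L\E J+\sqrt{ML\,\Xi}\,x+\frac12\log(ML)+y$. Uniformly for $x,y$ in bounded sets,
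\begin{equation}\label{main_pe}
\mathrm P^*_{\mathrm e}(G)=\Phi(x)+\frac{\varphi(x)}{\sqrt{ML\,\Xi}}\bigl[y-c_0(x)-c_1(x)+o(1)\bigr].
\end{equation}
\item[(b)] For fixed $\varepsilon\in(0,1)$ and $x=\Phi^{-1}(\varepsilon)$,
\begin{equation}\label{main_size}
\log G^*(\varepsilon)=ML\,\overline C+\sqrt{ML\,\Xi}\,x+\frac12\log(ML)+\beta U_0+c_0(x)+c_1(x)+o(1).
\end{equation}
\item[(c)] In the setting of (a), draw the codewords independently and uniformly from the sphere $\|\BS\|_F^2=ML$. Even with optimal decoding, the expected error probability is at least the right side of~\eqref{main_pe} with $c_1(x)$ omitted.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app_main}.\end{proof}

\begin{remark}\textbf{Comparison with the second-order bounds:}
Take the rate $R=\overline C+r/\sqrt{ML}$ and put $x=r/\sqrt{\Xi_+}$. Applying~\eqref{main_pe} at $x-\log d/(2\sqrt{d\,\Xi})$ gives
\[
\mathrm P^*_{\mathrm e}(\lceil e^{MLR}\rceil)=\Phi(x)-\frac{\varphi(x)}{\sqrt{ML\,\Xi_+}}\Bigl[\frac12\log(ML)+\beta U_0+c_0(x)+c_1(x)+o(1)\Bigr].
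\]
Thus $\Prob_{\mathrm e}(r)=\Phi(r/\sqrt{\Xi_+})$ on both sides of capacity, and the distance to this limit has exact order $L^{-1}\log L$.
\end{remark}

\begin{remark}\textbf{Comparison with the spherical Gaussian codebook:}
Below capacity it helps to reduce $\Tr\BK^2$, since this reduces the variance in~\eqref{meanvar}. The gain is linear in the shift, whereas the cost of distorting the output distribution is quadratic. The best shift is of order one and yields $c_1(x)$ nats. Above capacity its sign is reversed. This is a spectral counterpart of the input perturbation that Moulin~\cite{moulin} used for discrete channels.
\end{remark}

\begin{remark}\textbf{Comparison with the AWGN channel:}
As a consistency check, formally replace $\BT$ by $\frac{P}{1+P}\BI$, so that $V_1=V_3=U_1=U_2=0$. Then $c_1$ vanishes, and the coefficient of $x^2$ in $c_0$ is $\frac{6+6P+4P^2+P^3}{6(1+P)^2(2+P)}$. This is the AWGN channel skewness of~\cite{yavas}.
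\end{remark}

\section{Numerical Results}\label{sec_num}

This section evaluates the formulas and reports no simulation. Let $y_1=y_2=1/2$, $\sigma^2=1/3$, and $\beta=4$. Then
\[
m_1=\tfrac12,\quad m_2=\tfrac5{16},\quad V_1=\log\tfrac98,\quad U_0=\tfrac1{32},\quad U_1=\tfrac1{16},\quad U_2=0 .
\]
Hence $\Xi\approx1.221$, $c_0(x)\approx0.344+0.241x^2$, and $c_1(x)\approx0.033x^2$. For $M=16$, $L=64$, and $\varepsilon=10^{-5}$, the dispersion term in~\eqref{main_size} is $-150.8$ nats, against $-146.9$ nats if $\Xi_-$ is used. The logarithmic and constant terms add $8.9$ nats, of which $0.6$ come from $c_1$. At this size they exceed the gap between the two earlier approximations.

\section{Conclusion}\label{sec_con}

For Jacobi MIMO channels under Assumption A, we determined the maximal code size at a fixed average error probability up to a factor $1+o(1)$. Spherical Gaussian codebooks have the optimal dispersion, but for $\varepsilon\neq1/2$ their constant term can be improved by changing the codeword spectrum. We have not quantified the remainder in~\eqref{main_size}, nor treated error probabilities that vanish as the dimensions grow.

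\appendices

\section{Gaussian Tools}\label{app_tools}

We use the following standard facts about a real standard Gaussian vector $\bg$ of any dimension; see, e.g.,~\cite{janson} for the last three.
\begin{itemize}
\item The Poincar\'e inequality $\|F-\E F\|_p\le C_p\|\nabla F\|_p$ holds, and Lipschitz functions have Gaussian concentration.
\item On polynomials of bounded degree, all $L^p$ norms with $1\le p<\infty$ are equivalent, and $\E|\nabla F|^2$ is comparable to $\Var F$.
\item A polynomial of degree at most four satisfies $\Prob(|F|>s\|F\|_2)\le Ce^{-c\sqrt s}$.
\item Conditional expectation between jointly Gaussian vectors preserves each homogeneous Wiener chaos. It acts on the leading homogeneous part by substituting the conditional mean.
\end{itemize}

\subsection{Regular statistics}
Let $\BY\in\mathbb C^{n\times M}$ be standard Gaussian. We can realize $\BH$ by setting all singular values of $\BY$ to one and keeping the first $N$ rows. As $y_2<1$, the singular values of $\BY/\sqrt n$ lie in a fixed compact subinterval of $(0,\infty)$ with probability $1-\BO(e^{-cM})$. Choose an odd $h_0\in C_c^\infty(\mathbb R)$ with $|h_0|\le1$ that equals one on this interval. We redefine $\BH$ by applying $h_0$ to the singular values of $\BY/\sqrt n$ instead.

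The new $\BH$ still has norm at most one and a right-unitarily invariant law. All error probabilities and moments in the theorems change by exponentially small amounts. We therefore use this version, except in the exact identity~\eqref{loop}.

Collect the underlying Gaussian variables in $\bg$. Call a real statistic $F(\bg)$ \emph{regular} if, for every $p$,
\begin{equation}\label{reg}
\|\nabla F\|_p\le C_p,\qquad \|\nabla^2F\|_p\le C_pM^{-1},\qquad \|\nabla^3F\|_p\le C_pM^{-3/2},
\end{equation}
where derivatives are measured by their norms as multilinear forms. All estimates below are uniform over families that satisfy the same bounds.

Consider a product of boundedly many factors, each of which is a bounded deterministic matrix, a standard Gaussian matrix divided by $\sqrt L$, the matrix $\BH$, a smooth function of $\BH^H\BH$ or $\BH\BH^H$, or an adjoint of these. The real and imaginary parts of its trace are regular. To see this, apply Fourier inversion and Duhamel's formula to the matrix functions, using the Hermitian dilation of $\BY$ for $h_0$. The $k$th derivative in directions $\mathbf E_1,\dots,\mathbf E_k$ is then a mixture, of bounded total mass, of terms
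\[
M^{-k/2}\Tr(\BB_1\mathbf E_1\cdots\BB_k\mathbf E_k),
\]
up to adjoints and reordering, where the $\|\BB_i\|$ are dominated by a variable with bounded moments. The trace is at most $\prod_i\|\BB_i\|\|\mathbf E_i\|_F$ for $k\ge2$, and at most $C\sqrt M$ times this for $k=1$. By the product rule, $F_1F_2/M$ is also regular for two such real traces. This covers the statistics used below.

The next lemma uses the method of second-order Poincar\'e inequalities~\cite{chatterjee}, iterated as in~\cite{nourdin}.

\begin{lemma}\label{lem_cf}
A centered regular $F$ with variance $v$ and third cumulant $k$ has bounded moments and satisfies $k=\BO(M^{-1})$ and
\begin{equation}\label{cf}
\bigl|\E e^{\ii sF}-e^{-vs^2/2-\ii ks^3/6}\bigr|\le C|s|^3M^{-3/2}.
\end{equation}
Hence a fixed number of centered regular statistics converge to a Gaussian vector whenever their covariances converge. Their joint cumulants of orders three and four are $\BO(M^{-1})$ and $o(1)$, respectively.
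\end{lemma}
\begin{proof}
The moment bound is Poincar\'e's inequality. Let $P_t$ be the Ornstein--Uhlenbeck semigroup and $\mathcal R=\int_0^\infty e^{-t}P_t\dd t$. Then $\Cov(F_1,F_2)=\E\langle\nabla F_2,\mathcal R\nabla F_1\rangle$. Put
\[
\Gamma_1=\langle\nabla F,\mathcal R\nabla F\rangle,\qquad \Gamma_2=\langle\nabla F,\mathcal R\nabla\Gamma_1\rangle,
\]
so that $\E\Gamma_1=v$ and $\E\Gamma_2=\E F\Gamma_1=k/2$.

Since $\nabla P_t=e^{-t}P_t\nabla$ and $P_t$ contracts $L^p$, \eqref{reg} gives $\nabla\Gamma_1=\BO(M^{-1})$ and $\nabla^2\Gamma_1=\BO(M^{-3/2})$ in every $L^p$. It follows that $\Gamma_2=\BO(M^{-1})$ and $\|\Gamma_2-k/2\|_2=\BO(M^{-3/2})$. For $f(s)=\E e^{\ii sF}$, two uses of the covariance identity yield
\[
f'(s)=-vsf(s)-\ii s^2\E[\Gamma_2e^{\ii sF}]=-(vs+\ii ks^2/2)f(s)+\BO(s^2M^{-3/2}).
\]
Integration gives~\eqref{cf}. The other claims follow by taking linear combinations and using the bounded moments.
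\end{proof}

\subsection{A local limit theorem}
\begin{lemma}\label{lem_loc}
Let $\mathbf x\in\mathbb R^k$ and $\mathbf f$ be vectors, of fixed length, of regular statistics of $\bg=(\bg',\bg'')$. Assume that, for $\bg'$ outside a negligible event, the following holds with respect to $\bg''$:
\begin{itemize}
\item the entries of $\mathbf f$ are polynomials of degree at most six with bounded variances;
\item the entries of $\mathbf x$ are quadratic polynomials with Hessians of norm $\BO(M^{-1})$, and their covariance matrix lies between $c\BI$ and $C\BI$.
\end{itemize}
Then, for every $l$ and every bounded smooth $h$ with bounded derivatives,
\begin{equation}\label{decay}
|\E[e^{\ii\mathbf s\cdot\mathbf x}h(\mathbf f)]|\le C_{l,h}(|\mathbf s|^{-1}+M^{-1})^l .
\end{equation}
Let $(\mathbf x_\circ,\mathbf f_\circ)$ be Gaussian with the mean and covariance of $(\mathbf x,\mathbf f)$, and let $p_\circ$ be the density of $\mathbf x_\circ$. Suppose that $|\Psi(\mathbf r,\mathbf f)|\le Ce^{-c|\mathbf r|}$ and that $\Psi$ is uniformly continuous on each side of a hyperplane in $\mathbf r$. Then, uniformly in $\mathbf u\in\mathbb R^k$,
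\begin{equation}\label{local}
d^{k/2}\,\E\Psi(\sqrt d(\mathbf x-\mathbf u),\mathbf f)=p_\circ(\mathbf u)\,\E\Bigl[\int\Psi(\mathbf r,\mathbf f_\circ)\dd\mathbf r\Bigm|\mathbf x_\circ=\mathbf u\Bigr]+o(1).
\end{equation}
In particular, $\sqrt d\,\mathbf x$ lies in any given unit cube with probability $\BO(d^{-k/2})$.
\end{lemma}
\begin{proof}
Fix a good $\bg'$, and let gradients and expectations refer to $\bg''$. Put $Y=\mathbf s\cdot\mathbf x/|\mathbf s|$ and $\mathbf v=\nabla Y/\E|\nabla Y|^2$. The polynomials $P_1=1-\mathbf v\cdot\nabla Y$ and $P_2=\bg''\cdot\mathbf v-\operatorname{div}\mathbf v$ satisfy $\|P_1\|_2=\BO(M^{-1})$, by Poincar\'e's inequality, and $\|P_2\|_2=\BO(1)$. Integration by parts gives
\[
\E[e^{\ii|\mathbf s|Y}F]=\E\Bigl[e^{\ii|\mathbf s|Y}\Bigl(P_1F+\frac{P_2F-\mathbf v\cdot\nabla F}{\ii|\mathbf s|}\Bigr)\Bigr].
\]
For a polynomial $P$ of bounded degree, $\|\mathbf v\cdot\nabla P\|_p\le C_p\sqrt{\Var P}$. Iterate the identity $l$ times, starting from $F=h(\mathbf f)$. Each step contributes either $|\mathbf s|^{-1}$ or a factor $P_1$, whose derivatives along $\mathbf v$ remain $\BO(M^{-1})$. This proves~\eqref{decay}.

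For $\Psi=\psi(\mathbf r)h(\mathbf f-\E\mathbf f)$ with $\psi\in C_c^\infty$, the left side of~\eqref{local} equals
\[
(2\pi)^{-k}\int\widehat\psi(\mathbf s/\sqrt d)\,\E[e^{\ii\mathbf s\cdot(\mathbf x-\mathbf u)}h(\mathbf f-\E\mathbf f)]\dd\mathbf s .
\]
By~\eqref{decay} with $l=k+1$, the range $|\mathbf s|>R$ contributes $\BO(R^{-1}+M^{-1})$. On $|\mathbf s|\le R$, Lemma~\ref{lem_cf} lets us substitute the Gaussian vector. This proves~\eqref{local} for such products, and the choice $h=1$ gives the cube bound.

For general $\Psi$, the cube bound controls large $|\mathbf r|$. The product case controls large $|\mathbf f-\E\mathbf f|$ and a thin slab around the hyperplane. On the remaining compact set, approximate $\Psi$ uniformly by finite sums of products.
\end{proof}

\subsection{Unions of small half-spaces}
The next lemma is an asymptotic one-sided form of \v Sid\'ak's inequality~\cite{sidak}. Replacing symmetry by centering goes back to Szarek and Werner~\cite{szarek} and was developed by Nakamura and Tsuji~\cite{nakamura}. Centering by an exponential tilt is also the device of Mulgund~\cite{mulgund}. We give a direct proof of the form we need.

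\begin{lemma}\label{lem_half}
If finitely many half-spaces have standard Gaussian probabilities $p_m$, their union has probability at most $1-\exp(-(1+o(1))\sum_mp_m)$. Here $o(1)$ tends to zero with $\max_mp_m$, uniformly in the dimension and the number of half-spaces.
\end{lemma}
\begin{proof}
For a convex set $\mathcal K$ with the origin in its interior, let
\[
\varrho(\mathcal K)=\inf_{\mathbf a}\E[e^{\mathbf a\cdot\bg};\bg\in\mathcal K]\le\Prob(\bg\in\mathcal K).
\]
The whole space has $\varrho=1$. By induction, it suffices to prove, for a unit vector $\mathbf e$ and large $t$, that
\begin{equation}\label{induct}
\varrho(\mathcal K\cap\{\mathbf e\cdot\bg\le t\})\ge\bigl[1-(1+C/t)\Phi(-t)\bigr]\varrho(\mathcal K).
\end{equation}
Given $\mathbf a$, let $s$ minimize the coercive function $\E[e^{(\mathbf a-s\mathbf e)\cdot\bg};\bg\in\mathcal K]$. Its minimum is at least $\varrho(\mathcal K)$. Under the corresponding normalized measure, $Y=\mathbf e\cdot\bg$ has mean zero. It remains to bound $\E[e^{sY};Y\le t]$ below by the bracket in~\eqref{induct}.

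Marginals of log-concave functions are log-concave, so $Y$ has a log-concave density relative to $\mathsf N$. By Caffarelli's theorem~\cite{caffarelli}, $Y$ therefore has the law of $f(\mathsf N)$ for a nondecreasing $1$-Lipschitz $f$. Hence $\E Y^2\le1$ and, for $u\ge0$,
\[
f(u)=\E[f(u)-f(\mathsf N)]\le\E(u-\mathsf N)_+\le u+\varphi(u).
\]
Taking $u=t-t^{-2}$ gives $p:=\Prob(Y>t)\le\Phi(-u)\le(1+C/t)\Phi(-t)$.

If $s\le0$, then $\E[e^{sY};Y\le t]\ge\E e^{sY}-p\ge1-p$. If $s>0$, use $e^{sY}\ge1+sY+s^2Y_+^2/2$ and minimize the resulting quadratic in $s$:
\[
\E[e^{sY};Y\le t]\ge1-p-\frac{(\E[Y;Y>t])^2}{2\E[Y^2;0<Y\le t]}\ge1-p-\frac{p\,\E[Y^2;Y>t]}{2\E[Y^2;0<Y\le t]} .
\]
A centered log-concave variable satisfies $\E Y^4\le C(\E Y^2)^2$. Thus $\E[Y^2;Y>t]\le Ct^{-2}\E Y^2$, and H\"older's inequality gives $\E Y_+^2\ge(\E|Y|)^2/4\ge c\E Y^2$. The last fraction is therefore $\BO(p/t^2)$, which proves~\eqref{induct}.
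\end{proof}

\section{Proof of Theorem~\ref{th_mi}}\label{app_mi}

We use loop equations, as in~\cite{johansson}. The $\min\{M,N\}$ nonzero eigenvalues of $\BH^H\BH$ lie in $(0,1)$ and have joint density proportional to
$\prod_{i<k}(\lambda_i-\lambda_k)^2\prod_i\lambda_i^{|M-N|}(1-\lambda_i)^{n-M-N}$~\cite{dar}.
Put $u_0=\sigma^2$ and $\tau_u=\sum_i\lambda_i/(\lambda_i+u)$. Then
\begin{equation}\label{tau}
\Tr\BT=\tau_{u_0},\qquad \Tr\BT^2=(u\tau_u)'|_{u=u_0},\qquad J=\int_{u_0}^\infty\frac{\tau_u}u\dd u .
\end{equation}
Integrate by parts along the vector field with components
$\frac{\lambda_i(1-\lambda_i)}{\lambda_i+u}=1+u-\lambda_i-\frac{u(1+u)}{\lambda_i+u}$.
There are no boundary terms, and for smooth $F$ we obtain
\begin{equation}\label{loop}
\E\bigl[\{(1+u)\tau_u^2-(M+N+nu)\tau_u+MN\}F\bigr]+u\,\E\sum_i\frac{\lambda_i(1-\lambda_i)}{\lambda_i+u}\,\partial_iF=0 .
\end{equation}
Let $u$ range over a thin complex neighborhood of $[u_0,\infty)$, and extend cumulants multilinearly. Lemma~\ref{lem_cf} applies to $u\tau_u$ uniformly there. Cauchy's formula allows us to differentiate the estimates below and to take divided differences.

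\subsection{Step 1: Means}
The function $w$ solves $(1+u)w^2-(y_1+y_2+u)w+y_1y_2=0$. Thus~\eqref{loop} with $F=1$ reads
\begin{equation}\label{loop1}
(\E\tau_u-nw)\bigl[M+N+nu-(1+u)(\E\tau_u+nw)\bigr]=(1+u)\Var\tau_u .
\end{equation}
For real $u$, both $(1+u)\tau_u$ and $(1+u)nw$ are at most $(M+N)/2$, so the bracket is at least $nu$. Its derivative is $\BO(n)$, so its modulus is at least $n|u|/2$ on a thin enough neighborhood. Hence $\E\tau_u=nw+\BO(n^{-1}|u|^{-2})$, which proves the claims on $\E\tr\BT^k$. It also gives
\[
M+N+nu-2(1+u)\E\tau_u=n\Delta(u)+\BO(n^{-1}).
\]
For fixed $u$, the choice $F=\tau_u-\E\tau_u$ now yields
\[
\Var\tau_u\to\frac{u^2[(1+u)w]''}{2\Delta}=\frac{u^2\ell^2}{\Delta^4}.
\]
By~\eqref{loop1}, $n(\E\tau_u-nw)\to\ell^2u^2(1+u)/\Delta^5$. Dominated convergence in~\eqref{tau} gives the limit $U_0$.

\subsection{Step 2: Covariances}
For $F=J-\E J$, the last term of~\eqref{loop} is $\E B_u$, where
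\[
B_u=-u\,\frac{(1+u)\tau_u-(1+u_0)\tau_{u_0}}{u-u_0}.
\]
Since $\Cov(\tau_u^2,J)=2\E\tau_u\Cov(\tau_u,J)+\BO(n^{-1}|u|^{-2})$, we get $\Cov(\tau_u,J)=k(u)+\BO(n^{-2}|u|^{-1})$, with
\[
k(u)=\frac u{2\Delta(u)}\Bigl(\frac{\Delta(u)-\Delta(u_0)}{u-u_0}-1\Bigr)=\frac u{\Delta(u)}\,\frac{\nu\nu_0}{1-\nu\nu_0}.
\]
The second form follows from $u+\lambda_\pm=\ell(1\pm\nu)^2/\nu$, which also gives $\mathrm du/\Delta=-\mathrm d\nu/\nu$. Therefore $k(u_0)=U_1$ and $\int_{u_0}^\infty k(u)u^{-1}\dd u=V_1$, as required.

\subsection{Step 3: Third cumulant}
Take $F=(J-\E J)^2-\Var J$. Then
\[
\E[\tau_u^2F]=2\E\tau_u\cum(\tau_u,J,J)+2\Cov(\tau_u,J)^2+\cum(\tau_u,\tau_u,J,J),
\]
and the last term of~\eqref{loop} is $2\Cov(B_u,J)$. Uniformly in $u\ge u_0$, it follows that $n\Delta(u)\cum(\tau_u,J,J)=2u\Pi(u)+o(1)$, where
\begin{align*}
\Pi(u)&=\frac{(1+u)k(u)^2}u-\frac{(1+u)k(u)-(1+u_0)k(u_0)}{u-u_0}\\
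&=\frac{u(1+u)}{4(u-u_0)^2}\Bigl[\frac{(\Delta(u_0)+u-u_0)^2}{\Delta(u)^2}-1\Bigr]+\frac{(1+u_0)k(u_0)}{u-u_0}.
\end{align*}
This function is rational, has no pole at $u_0$, and vanishes at infinity. Its residues at $-\lambda_\pm$ give
\[
\Pi(u)=\sum_\pm\pm\frac{\lambda_\pm(1-\lambda_\pm)\nu_0^2}{4\ell(1\pm\nu_0)^2}\,\frac1{u+\lambda_\pm}.
\]
Finally, $\int_{u_0}^\infty\frac{\mathrm du}{\Delta(u)(u+\lambda_\pm)}=\frac{\nu_0}{\ell(1\pm\nu_0)}$. Hence $M\cum_3(J)\to2y_2\int_{u_0}^\infty(\Pi/\Delta)\dd u=U_2$. \qed

\section{Proof of Theorem~\ref{th_id}}\label{app_id}

\subsection{Step 1: Averaging over the noise}
Given $\BH$, the variable $\sqrt d\,X$ is a constant plus a sum of independent terms $2\operatorname{Re}(\bar\alpha W)-t|W|^2$, where $W\sim\mathcal{CN}(0,1)$ and $t$ is an eigenvalue of $\TT$. Such a term has cumulant generating function $-\log(1+st)+s^2|\alpha|^2/(1+st)$. The first three conditional cumulants of $X$ are therefore
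\begin{gather*}
\mu_\BH=\sqrt\beta\,[J-\E J+\Tr\BT(\BK-\BI)],\qquad v_\BH=\tr[\BT^2+2\BT(\BI-\BT)\BK],\\
k_\BH=-d^{-1/2}\tr[2\BT^3+6\BT^2(\BI-\BT)\BK].
\end{gather*}
Outside a negligible event, $v_\BH\ge\tr\BT^2\ge m_2/2$. For $\BS\in\mathcal S_B$ the statistic $X$ is regular, so Lemmas~\ref{lem_cf} and~\ref{lem_loc} apply with $\bg'=\BY$ and $\bg''=\BW$.

Esseen's smoothing inequality~\cite[Ch.~XVI]{feller} bounds the error in~\eqref{edge} by
\[
CM^{-2}+C\int_{|s|\le M^2}\bigl|\E_\BS e^{\ii s(X-\mu_\BS)}-e^{-v_\BS s^2/2}(1-\ii k_\BS s^3/6)\bigr|\frac{\mathrm ds}{|s|}.
\]
By~\eqref{cf}, the range $|s|\le M^{1/12}$ contributes $\BO(M^{-5/4})$. By~\eqref{decay} with large $l$, the rest contributes $\BO(M^{-2})$. This proves~\eqref{edge}.

\subsection{Step 2: Averaging over the channel}
Given its spectrum $\Lambda$, the matrix $\BT$ has Haar eigenvectors. Write $\BB^\circ=\BB-(\tr\BB)\BI$. For $\BB,\BB'$ that are functions of $\BT$, the Weingarten formula~\cite{collins} gives $\E[\BB|\Lambda]=(\tr\BB)\BI$ and
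\begin{align*}
\Cov(\Tr\BB\BK,\Tr\BB'\BK\mid\Lambda)&=\frac{M^2}{M^2-1}\tr(\BB^\circ\BB'^\circ)\tr[(\BK^\circ)^2],\\
\cum_3(\Tr\BB\BK\mid\Lambda)&=\frac{2M^3}{(M^2-1)(M^2-4)}\tr[(\BB^\circ)^3]\tr[(\BK^\circ)^3].
\end{align*}
For every $\BS\in\mathcal S$, this gives the stated mean and
\[
v_\BS=\beta\Var(J+\chi_1\tr\BT)+\frac{\beta M^2}{M^2-1}\E\tr[(\BT^\circ)^2]\tr[(\BK^\circ)^2]+\E\bigl[\tr\BT^2+2\tr(\BT-\BT^2)\tr\BK\bigr].
\]
Now $\tr\BK=1+\chi_1/M$ and $\tr\BK^2=1+1/\beta+\chi_2/M$, so Theorem~\ref{th_mi} proves~\eqref{meanvar}. Since $\tr\BK^2\le\|\BK\|$, we also obtain
\begin{equation}\label{crude}
\mu_\BS\le0,\qquad v_\BS\le C(1+\|\BK\|)\qquad\text{for all }\BS\in\mathcal S .
\end{equation}

On $\mathcal S_{B,B'}$ we have $\tr[(\BK^\circ)^2]\to\beta^{-1}$ and $\tr[(\BK^\circ)^3]\to\beta^{-2}$, the central Mar\v cenko--Pastur moments. The law of total cumulance gives $k_\BS=\E k_\BH+3\Cov(\mu_\BH,v_\BH)+\cum_3(\mu_\BH)$. Condition once more on $\Lambda$, and write $m_3=\E\tr\BT^3$. Up to $o(1)$,
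\begin{align*}
\sqrt d\,\E k_\BH&=4m_3-6m_2,\\
3\sqrt d\Cov(\mu_\BH,v_\BH)&=3\beta\Cov(J,2\Tr\BT-\Tr\BT^2)+6(m_2-m_1^2-m_3+m_1m_2),\\
\sqrt d\cum_3(\mu_\BH)&=\beta^2U_2+3\beta\Cov(J,\Tr\BT^2-2m_1\Tr\BT)+2(m_3-3m_1m_2+2m_1^3).
\end{align*}
The sum tends to $\kappa$. \qed

\section{Proof of Theorem~\ref{th_main}}\label{app_main}

Part (b) follows from (a), the monotonicity of $\mathrm P^*_{\mathrm e}$, and $L\E J=d\,\overline C+\beta U_0+o(1)$. For (a) and (c), we may pass to subsequences along which $x$ and $y$ converge; the auxiliary functions below are then built from the limit of $x$. Put
\[
t=\log(G/\sqrt d)=L\E J+\sqrt{d\,\Xi}\,x+y,\qquad \rho=\frac{\varphi(x)}{\sqrt{d\,\Xi}},\qquad \alpha=xV_3\sqrt{\frac\beta{2\Xi}},
\]
so that $c_1(x)=\alpha^2/(2m_2^2)$. Let $\mathsf G$ be a Gumbel variable, with distribution function $\exp(-e^{-u})$ and mean $\gamma_{\mathrm E}$, and let $\mathsf E$ be exponential with mean one. They are independent of each other and of everything else. We write $[u]_R$ for $u$ clipped to $[-R,R]$.

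Steps 1 and 2 derive an expansion for a single codeword. Step 3 proves achievability, and Steps 4--6 prove the converse.

\subsection{Step 1: Statistics under Gaussian input}
Define
\[
j=\sqrt\beta(J-\E J),\quad a=\frac{\|\BS\|_F^2-d}{\sqrt d},\quad b=\frac{I-LJ}{\sqrt d},\quad z=\frac{\Tr\BZ^H\TT\BZ-L\Tr\BT}{\sqrt d},
\]
so that $X=j+b$. For a Hermitian $\BB$, a matrix $\mathbf V$ with $L$ columns, and $\BC=\mathbf V\mathbf V^H/L-\BI$, let
\[
\mathcal W_\BB(\mathbf V)=\frac\beta{\sqrt2}\Bigl[\Tr(\BB\BC\BB\BC)-\frac2L\Tr\BB\,\Tr\BB\BC-\frac1L(\Tr\BB)^2\Bigr].
\]
By Wick's formula, for standard Gaussian $\mathbf V$ this polynomial lies in the fourth Wiener chaos. Its variance is $(\tr\BB^2)^2+\BO(M^{-2})$ for bounded $\BB$. Put
\begin{equation}\label{xi}
\xi=\mathcal W_\BI(\BS)=\frac\beta{\sqrt2}\bigl[\chi_2-2(1+\beta^{-1})\chi_1\bigr],\qquad \zeta=\mathcal W_{\TT}(\BZ).
\end{equation}
Under $\Q$ we can write $\BS=\BA^H\BZ+(\BI-\BT)^{1/2}\BW'$, where $\BW'$ is standard Gaussian and independent of $(\BH,\BZ)$. Hence
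\begin{equation}\label{cond}
\begin{gathered}
\E_\Q[(a,b,\xi)\mid\BH,\BZ]=(z,z,\zeta),\qquad \E_\BS[\zeta\mid\BH]=\mathcal W_{\BT^2}(\BS),\\
\E_\BS(j,b,z)=(0,\E\tr\BT,\E\tr\BT^2)\,a .
\end{gathered}
\end{equation}
Given $\BH$, the variables $a,b,z$ are centered with variances $1$, $2\tr\BT$, $\tr\BT^2$, and $\Cov(a,b)=\tr\BT$. They are orthogonal to $\xi$ and $\zeta$. By Lemma~\ref{lem_cf}, the five blocks
\[
j,\qquad z,\qquad \zeta,\qquad (a-z,\,b-z),\qquad \xi-\zeta
\]
converge under $\Q$ to independent centered Gaussians. Their covariances are, in order,
\begin{equation}\label{limit}
\beta V_1,\qquad m_2,\qquad m_2^2,\qquad
\mathbf\Sigma=\begin{pmatrix}1-m_2&m_1-m_2\\ m_1-m_2&2m_1-m_2\end{pmatrix},\qquad 1-m_2^2 .
\end{equation}
Note that $\det\mathbf\Sigma=V_2-m_1^2>0$.

Let $\E_x$ denote expectation in this limit law, conditioned on $a=0$ and $j+b=\sqrt\Xi x$. Let $\phi(b,z)$ be $\sqrt{2\pi}$ times the $\mathcal N(\mathbf0,\mathbf\Sigma)$ density at $(-z,b-z)$. In the limit law, $a$ and $(j+b-m_1a)/\sqrt\Xi$ are independent standard normals. Evaluating the density of $(a,j+b)$ at $(0,\sqrt\Xi x)$ therefore gives, for the unconditioned limit law,
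\begin{equation}\label{norm}
\E\,\phi(\sqrt\Xi x-j,z)=\varphi(x)/\sqrt\Xi .
\end{equation}
The covariances of $\mathbf n=(a-z,b-z)^T$ with these two normals are $\mathbf\Sigma(1,0)^T$ and $\mathbf\Sigma(-m_1,1)^T/\sqrt\Xi$. Gaussian regression yields
\[
\E_x[\mathbf n^T\mathbf\Sigma^{-1}\mathbf n]=2-(1-m_2)+(x^2-1)\frac{V_2+V_3-m_2(1-m_1)^2}{\Xi}.
\]
Consequently,
\begin{equation}\label{czero}
c_0(x)=\frac{\kappa(x^2-1)}{6\Xi}-\gamma_{\mathrm E}-\E_x\log\phi(b,z).
\end{equation}

\subsection{Step 2: Statistics under a fixed codeword}
\begin{lemma}\label{lem_inv}
Let $f$ be a polynomial of degree at most $2k\le6$ in the real coordinates of $\BS$, invariant under left and right unitary multiplication. Suppose that $|f|\le C$ whenever $\|\BK\|\le1$. Then, for large $M$, $f$ is a polynomial with bounded coefficients in $\tr\BK,\dots,\tr\BK^k$. Its weighted degree is at most $k$, where $\tr\BK^i$ has weight $i$.
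\end{lemma}
\begin{proof}
On real diagonal matrices, $f$ is symmetric and even in each entry. Newton's identities give the representation. Now let $\BK$ have three nonzero eigenvalues in $(0,1)$, each of multiplicity $\lfloor\min\{M,L\}/3\rfloor$. For all large $M$, the resulting triples $(\tr\BK,\tr\BK^2,\tr\BK^3)$ cover a fixed open set. A bound on this set bounds the coefficients.
\end{proof}

For $F\in\{j,b,z\}$ and $F'\in\{j,b,z,\zeta\}$, the lemma applies to $\Cov_\BS(F,F')$. Under $\Q$, each $\tr\BK^i$ fluctuates by $\BO(M^{-1})$ in every $L^p$. Thus, on $\mathcal S_{B,B'}$,
\[
\Cov_\BS(F,F')=\Cov_\Q(F,F')-\Cov_\Q(\E_\BS F,\E_\BS F')+\BO(M^{-1}).
\]
By~\eqref{cond}, the covariance of $(j,b,z)$ tends to that of the limit law given $a$. For $F'=\zeta$, both covariances on the right vanish, because different chaoses are orthogonal.

To find the mean of $\zeta$, take $\BB=\BT^2$ and $\BC=\BK-\BI$ in the Weingarten estimate
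\[
\E[\tr(\BB\BC\BB\BC)\mid\Lambda]=(\tr\BB)^2\tr\BC^2+\BO((\tr\BC)^2+M^{-2}).
\]
With~\eqref{cond}, this gives $\E_\BS\zeta=m_2^2\xi+o(1)$ on $\mathcal S_{B,B'}$. The variance $s_\BS^2=\Var_\BS\zeta$ is bounded in terms of $B$ alone.

Let $q=q_1(j,b,z)+q_2(\zeta)$, where $q_1,q_2$ are bounded and uniformly continuous. Let $\mathsf U$ be $\mathsf G$ or $\mathsf G+\mathsf E$, and put
\[
\pi(\BS)=\Prob_\BS(I\le t+q+\mathsf U),\qquad \varpi=d-\|\BS\|_F^2\ge0 .
\]
Uniformly over $\BS\in\mathcal S_{B,B'}$ with bounded $\varpi$, we claim that
\begin{equation}\label{key}
\frac{\pi(\BS)-\Phi(x)}\rho=m_1\varpi-\alpha\xi-\frac{\kappa(x^2-1)}{6\Xi}+y+\E\mathsf U+\E_xq_1+\E q_2(m_2^2\xi+s_\BS\mathsf N)+o(1).
\end{equation}
Indeed, here $\chi_1=\BO(L^{-1})$, and $\chi_2=\sqrt2\xi/\beta+o(1)$ by~\eqref{xi}. Theorem~\ref{th_id} shows that the first three terms are the expansion of $[\Prob_\BS(X\le\sqrt\Xi x)-\Phi(x)]/\rho$. The other terms follow from~\eqref{local} with $\mathbf x=X$, $\mathbf f=(j,b,z,\zeta)$, and
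\[
\Psi(r,\mathbf f)=\Prob(\mathsf U\ge r-y-q(\mathbf f))-\mathbf1\{r\le0\},\qquad \int\Psi\dd r=y+q+\E\mathsf U .
\]

We record two related facts. On all of $\mathcal S_B$, the cube bound gives $\pi(\BS)=\Prob_\BS(X\le\sqrt\Xi x)+\BO(\rho)$. Theorem~\ref{th_id} then implies:
\begin{itemize}
\item[(F1)] On $\mathcal S_B$ with bounded $\varpi$, the left side of~\eqref{key} is $\BO(1+\chi(\BS))$.
\item[(F2)] Along any sequence in $\mathcal S_{B,B'}$ with $\varpi\to\infty$, the left side tends to $+\infty$. Hence~\eqref{key}, with $m_1\varpi$ omitted, holds as a lower bound uniformly on $\mathcal S_{B,B'}$.
\end{itemize}

\subsection{Step 3: Achievability}
Fix $\delta,R>0$. Put $\theta=\alpha/m_2^2$ and $\omega(u)=e^{\theta[u]_R}$, and let $\psi$ be a continuous probability density supported in $[-\delta,0]$. Draw the $G$ codewords independently from the law $\mathrm P$ whose density relative to the standard Gaussian law is
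\[
\psi(\|\BS\|_F^2-d)\,\omega(\xi)/\mathcal Z .
\]
They lie in $\mathcal S$ and have $\varpi\le\delta$. By~\eqref{local} with $\mathbf x=a$,
\[
\mathcal Z=\frac{\E\omega(\mathsf N)+o(1)}{\sqrt{2\pi d}},
\]
and the law of $\xi$ under $\mathrm P$ converges to the law with density proportional to $\omega\varphi$. The density of $\mathrm P$ is $\BO(\sqrt d)$, so events that are negligible under $\Q$ remain negligible. In particular, $\|\BK\|>B$ is negligible for a large $B$ that does not depend on $\delta,R$.

Moreover, $\chi(\BS)$ is bounded in $L^2(\mathrm P)$. Without the bounded weight $\omega$, a codeword is a Gaussian matrix multiplied by a factor that is $1+\BO(M^{-1})$ in every $L^p$. Such a factor changes $\Tr\BK^k$ by $\BO(1)$.

We next show that the conditional covariance of $(a,b,\xi)$ given $(\BH,\BZ)$ concentrates under $\Q$. These statistics are regular functions of $(\BY,\BZ,\BW')$. For two of them, differentiate $\Cov(F,F'\mid\BY,\BZ)$ in a unit direction of $(\BY,\BZ)$. By the Cauchy--Schwarz and Poincar\'e inequalities in $\BW'$, the derivative is at most
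\[
\E[\|\nabla^2F\|^2\mid\BY,\BZ]^{1/2}\,\E[|\nabla F'|^2\mid\BY,\BZ]^{1/2}
\]
plus the symmetric term. The conditional covariance thus fluctuates by $\BO(M^{-1})$ in every $L^p$. Outside a negligible event, it equals $\operatorname{diag}(\mathbf\Sigma,1-m_2^2)+o(1)$ and $\|\BZ\|^2\le CL$.

Let $p$ be the conditional probability that an independent codeword has ID at least that of the transmitted one. The posterior law of the input under $\Q$ is the Gaussian law weighted by the exponential of the ID. Marking the statistics of a posterior sample by bars, and holding $b$ fixed, we have
\[
p=\frac{e^{-I}}{\mathcal Z}\,\E_\Q\Bigl[\psi(\sqrt d\,\bar a)\,e^{-\sqrt d(\bar b-b)}\mathbf1\{\bar b\ge b\}\,\omega(\bar\xi)\Bigm|\BH,\BZ\Bigr].
\]
Apply~\eqref{local} in the variable $\BW'$, with $\mathbf x=(\bar a,\bar b)$ and $\mathbf u=(0,b)$. Uniformly outside the negligible event,
\[
p=\frac{e^{-I}}{\sqrt d}\bigl[\phi(b,z)e^{q_2(\zeta)}+o(1)\bigr],\qquad
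q_2(u)=\log\frac{\E\omega(u+\sqrt{1-m_2^2}\,\mathsf N)}{\E\omega(\mathsf N)} .
\]
With $q_1=\log(\phi+\delta)$, this gives $Gp\le e^{t+q-I}$ for large $M$. The expected error probability of maximum-likelihood decoding is at most
\[
\E[1-(1-p)^G]\le\E[1-e^{-Gp}]+G^{-1}\le\E_{\mathrm P}\pi(\BS)+o(\rho),\qquad\text{with }\mathsf U=\mathsf G .
\]

By (F1) and the $L^2$ bound on $\chi(\BS)$, we may average~\eqref{key} over $\mathrm P$. Let $M\to\infty$, then $R\to\infty$, and then $\delta\to0$. As $R\to\infty$, the limit law of $\xi$ tends to $\mathcal N(\theta,1)$ with bounded second moments. The functions $q_2$ are $|\theta|$-Lipschitz and tend to $\theta u-\theta^2m_2^2/2$ locally uniformly. Since $s_\BS$ is bounded, the average of $-\alpha\xi+\E q_2$ tends to $-\theta^2m_2^2/2=-c_1(x)$. Together with~\eqref{czero}, this proves the upper bound in~\eqref{main_pe}.

\subsection{Step 4: A converse that accounts for overlaps}
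Fix any codebook $\BS_1,\dots,\BS_G$ in $\mathcal S$, and let $I_m$ be~\eqref{id} evaluated at $\BS_m$. The probability of correct decoding is at most $G^{-1}\E_\Q\max_me^{I_m}$. We bound this quantity separately on subsets $\mathcal M$ of the messages. For any function $t^*(\BH,\BZ)$, the usual threshold bound~\cite{hayashi,ppv} is
\begin{equation}\label{simple}
\E_\Q\max_{m\in\mathcal M}e^{I_m}\le\E_\Q e^{t^*}+\sum_{m\in\mathcal M}\Prob_{\BS_m}(I>t^*).
\end{equation}
The following refinement supplies Euler's constant. A related comparison with independent events, for antipodal partial coverings of the sphere, appears in~\cite{hoehner}.

\begin{lemma}\label{lem_conv}
Let $q$ be a bounded Lipschitz function of $(j,z,\zeta)$. Uniformly over codebooks and over subsets $\mathcal M$ whose codewords lie in $\mathcal S_B$,
\begin{equation}\label{refined}
\E_\Q\max_{m\in\mathcal M}e^{I_m}\le e^t\bigl(\E_\Q e^q+o(1)\bigr)+\sum_{m\in\mathcal M}\Prob_{\BS_m}(I>t+q+\mathsf G+\mathsf E).
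\end{equation}
\end{lemma}
\begin{proof}
Put $Y_m=I_m-t-q$. The left side equals $e^t\int e^u\E_\Q[e^q;\max_mY_m>u]\dd u$. By the cube bound and $Ge^{-t}=\sqrt d$,
\begin{equation}\label{intensity}
\mathcal L(u):=\sum_m\E_\Q[e^q;Y_m>u]=e^{-t}\sum_m\E_{\BS_m}[e^{-Y_m};Y_m>u]\le Ce^{-u}.
\end{equation}

\emph{Reduction to half-spaces.} Let $\eta=d^{-1/2}\log^2d$. Write $\BZ=\BZ_0+\eta\BZ''$ with $\BZ_0=\sqrt{1-\eta^2}\,\BZ'$, where $\BZ',\BZ''$ are independent standard Gaussian matrices. Let $\mathcal F$ be generated by $(\BH,\BZ')$, and let $q'$ be the value of $q$ at $(\BH,\BZ')$. The quadratic part of $I_m$ in $\BZ$ does not depend on $m$. If $\bg$ denotes the standardized real coordinates of $\BZ''$, then
\[
Y_m=a_m+\mathbf v_m\cdot\bg+\mathcal E,
\]
where
\[
a_m=\E[I_m|\mathcal F]-t-q',\qquad |\mathbf v_m|=\sqrt2\,\eta\,\|(\BI-\TT)^{-1}(\BA\BS_m-\TT\BZ_0)\|_F .
\]
The remainder $\mathcal E$ is common to all $m$. It is the sum of $q'-q$ and a centered quadratic form.

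Let $\epsilon=d^{-1/4}$ and $\mathcal B=\{|\mathcal E|+|q-q'|>\epsilon\}$. With probability tending to one,
\begin{equation}\label{good}
\sum_m\E[e^{Y_m}|\mathcal F]\le d,\qquad \Q(\mathcal B|\mathcal F)\le e^{-d^{1/10}},\qquad c\log^2d\le|\mathbf v_m|\le C\log^2d\ \text{ for all }m .
\end{equation}
The first bound follows from Markov's inequality, because the sum has mean $\BO(\sqrt d)$. By Jensen's inequality, it implies $\sum_me^{a_m}\le Cd$.

For the second bound, condition on $\BH$. The quadratic form in $\mathcal E$ and the increments of $z$ and $\zeta$ from $\BZ'$ to $\BZ$ are polynomials of degree at most four. Their $L^2$ norms are $\BO(d^{-1/2}\log^4d)$. Hence $\Q(\mathcal B)\le e^{-d^{1/9}}$ for large $d$, and Markov's inequality applies again.

For the third bound, we may assume that $\|\BZ_0\|_F^2\le Cd$, $\Tr\BZ_0^H\TT\BZ_0=m_1d+o(d)$, and $LJ-t=o(d)$. The upper bound on $|\mathbf v_m|$ is then immediate. If $\|\BA\BS_m-\TT\BZ_0\|_F\le c'\sqrt d$, then~\eqref{id} gives $a_m\ge m_1d-Cc'd-o(d)$. For small $c'$ this contradicts $e^{a_m}\le Cd$. This proves~\eqref{good}.

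\emph{Probability of the union.} Work on the event~\eqref{good}. Fix $A$, let $|u|\le A$, and put
\[
p_m=\Q(a_m+\mathbf v_m\cdot\bg>u-\epsilon\mid\mathcal F).
\]
By the first two bounds in~\eqref{good}, $a_m+\mathbf v_m\cdot\bg$ exceeds $2\log d+1$ with conditional probability $\BO(1/d)$. Since $\log d=o(|\mathbf v_m|)$, it follows that $\max_mp_m\to0$.

If $u-\epsilon-a_m\ge4|\mathbf v_m|^2$, then
\[
p_m\le e^{-2(u-\epsilon-a_m)}\le e^{-4|\mathbf v_m|^2}e^{a_m-u+\epsilon},
\]
so these $p_m$ sum to $o(1)$. Every other $p_m$ is at least $e^{-C\log^4d}$, and removing $\mathcal B$ changes it by a factor $1-o(1)$. Therefore
\[
e^{q'}\sum_mp_m\le(1+o(1))\sum_m\E[e^q;Y_m>u-2\epsilon\mid\mathcal F]+o(1).
\]
Outside $\mathcal B$, the event $\max_mY_m>u$ lies in the union of the half-spaces. Apply Lemma~\ref{lem_half} and the tangent bound $1-e^{-s}\le1-(1+\lambda)e^{-\lambda}+e^{-\lambda}s$ with $\lambda=e^{-u}$. Taking expectations and using~\eqref{intensity}, we obtain, uniformly in $|u|\le A$,
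\[
\E_\Q[e^q;\max_mY_m>u]\le[1-(1+\lambda)e^{-\lambda}]\,\E_\Q e^q+e^{-\lambda}\mathcal L(u-2\epsilon)+o(1).
\]

\emph{Integration.} Integrate this inequality against $e^u\dd u$ over $[-A,A]$. By a change of variable and~\eqref{intensity}, removing the shift $2\epsilon$ costs $o(1)$. The range $u<-A$ contributes $\BO(e^{-A})$. For $u>A$, use the union bound together with $\mathcal L(u)\le e^{-\lambda}\mathcal L(u)+Ce^{-2u}$. Finally,
\[
\int e^u[1-(1+\lambda)e^{-\lambda}]\dd u=1,\qquad
\int e^ue^{-\lambda}\mathcal L(u)\dd u=e^{-t}\sum_m\Prob_{\BS_m}(Y_m>\mathsf G+\mathsf E).
\]
Letting $A\to\infty$ proves~\eqref{refined}.
\end{proof}

\subsection{Step 5: Codewords with an atypical spectrum}
Good codes are known to imitate the capacity-achieving output law~\cite{empirical}. We need the following quantitative version for the spectrum. Let $B$ be a sufficiently large constant. For every $\delta>0$ and all sufficiently large $B'$, the set $\mathcal M$ of messages with codewords outside $\mathcal S_{B,B'}$ satisfies, for large $M$,
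\begin{equation}\label{atyp}
\frac1G\E_\Q\max_{m\in\mathcal M}e^{I_m}\le\delta\rho+\frac{|\mathcal M|}G\Bigl(1-\Phi(x)-\frac\rho\delta\Bigr).
\end{equation}
We prove this by applying~\eqref{simple} to two classes.

\subsubsection{Codewords with $\|\BK\|>B$}
Gaussian concentration gives $\E_\Q e^{\|\BZ\|^2/4}\le e^{C_1L}$. Choose $t^*=t-(C_1+1)L+\|\BZ\|^2/4$, so that $\E_\Q e^{t^*}/G=o(\rho)$.

Let $\mathbf u,\mathbf v$ be top singular vectors of $\BS$. Then
\[
\|\BZ\|\ge(L\|\BK\|\,\mathbf u^H\BT\mathbf u)^{1/2}-|\BW\mathbf v| .
\]
The formulas of Appendix~\ref{app_id} show that $\mathbf u^H\BT\mathbf u\to m_1$ in probability, and $|\BW\mathbf v|^2\le2N$ with probability $1-o(1)$. For large $B$, it follows that $t^*\ge t+cL\|\BK\|$ with probability $1-o(1)$. By~\eqref{crude} and Chebyshev's inequality, for large $B$ and $M$,
\[
\Prob_\BS(I>t^*)\le C/B+o(1)\le(1-\Phi(x))/2 .
\]

\subsubsection{Codewords with $\|\BK\|\le B$ and $\chi(\BS)>B'$}
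Let $F_k=\Tr[(\BZ\BZ^H/L)^k]$ for $k\le3$. Lemma~\ref{lem_inv} applies to $\E_\BS F_k/M$. Let $\gamma_k$ be its coefficient of $\tr\BK^k$. Taking $\BK=\lambda\mathbf u\mathbf u^H$ and comparing coefficients of $\lambda^k$ gives
\[
\gamma_k=\E(\mathbf u^H\BT\mathbf u)^k+\BO(M^{-1})\ge m_1^k-o(1).
\]
On $\mathcal S_B$, the lemma also gives the triangular system
\[
\E_\BS F_k-\E_\Q F_k=\gamma_k\chi_k+\BO\Bigl(1+\sum_{i<k}|\chi_i|\Bigr).
\]
Hence there is $c_*>0$ such that, for large $B'$,
\begin{equation}\label{detect}
\sum_{k\le3}|\E_\BS F_k-\E_\Q F_k|\ge2c_*\chi(\BS).
\end{equation}

Choose $B_1$ so that $\|\BZ\|^2>B_1L$ is negligible under $\Q$ and under every $\Prob_\BS$ with $\BS\in\mathcal S_B$. Put
\[
\Upsilon=\mathbf1\{\|\BZ\|^2\le B_1L\}\sum_{k\le3}|F_k-\E_\Q F_k|,\qquad t^*=t-A+\Theta\Upsilon .
\]
Each $F_k$ is $C$-Lipschitz on the convex set $\|\BZ\|^2\le B_1L$. Concentration for a Lipschitz extension gives $\E_\Q e^{\Theta\Upsilon}\le C_\Theta$. Once $\Theta$ is fixed, we can thus choose $A$ so that $\E_\Q e^{t^*}/G\le\delta\rho/2$.

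Put $\Omega=\Theta c_*\chi(\BS)$. Theorem~\ref{th_id} gives $\mu_\BS\le0$ and $|v_\BS-\Xi|\le C\chi(\BS)/\sqrt d$. Fix $\Theta$ large in terms of $B$ and $x$, then $A$ as above, and take $B'$ so large that $\Omega\ge2(A+|y|)+1$. Then~\eqref{edge} gives
\[
\Prob_\BS(I\le t-A+\Omega)\ge\Phi\Bigl(x+\frac{c\,\Omega}{\sqrt d}\Bigr)-\frac C{\sqrt d}\ge\Phi(x)+c'\min\Bigl\{1,\frac\Omega{\sqrt d}\Bigr\}-\frac C{\sqrt d},
\]
with $c'$ and $C$ independent of $B'$.

If $t^*<I\le t-A+\Omega$, then $I$ lies in a fixed interval of length $\Omega$ and $\Upsilon<c_*\chi(\BS)$. By~\eqref{detect}, the latter implies $\sum_k|F_k-\E_\BS F_k|>c_*B'$, up to a negligible event. This deviation has probability $\BO(B'^{-2})$ by Chebyshev's inequality. By~\eqref{local}, its intersection with the event that $I$ lies in a given unit interval has probability at most $(\epsilon_{B'}+o(1))/\sqrt d$, where $\epsilon_{B'}\to0$ as $B'\to\infty$. For large $B'$ and $M$, we therefore have
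\[
\Prob_\BS(t^*<I\le t-A+\Omega)\le\frac{c'}2\min\Bigl\{1,\frac\Omega{\sqrt d}\Bigr\}.
\]
Since $\Omega\ge\Theta c_*B'$, increasing $B'$ further gives $\Prob_\BS(I\le t^*)\ge\Phi(x)+\rho/\delta$. This proves~\eqref{atyp}.

\subsection{Step 6: Completion of the converse}
Fix a small $\delta>0$, choose $B,B'$ as in Step 5, and let $\theta$ be real. Use $\mathsf U=\mathsf G+\mathsf E$ and
\[
q_1=\max\{\log\phi(\sqrt\Xi x-j,z),-R\},\qquad q_2=\theta[\zeta]_R-\theta^2m_2^2/2 .
\]
These functions are bounded and Lipschitz. By~\eqref{limit} and~\eqref{norm}, for large $R$ and then large $M$, the first term of~\eqref{refined} is at most $(1+\delta)\rho G$.

On $\mathcal S_{B,B'}$, both $\xi$ and $s_\BS$ are bounded, so the effect of clipping on $\E q_2$ vanishes uniformly as $R\to\infty$. Also $\E_xq_1\ge\E_x\log\phi(b,z)$ and $\E\mathsf U=\gamma_{\mathrm E}+1$. Hence (F2) and~\eqref{czero} give, on $\mathcal S_{B,B'}$,
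\[
\frac{\pi(\BS)-\Phi(x)}\rho\ge y+1-c_0(x)-\frac{\theta^2m_2^2}2+(\theta m_2^2-\alpha)\xi-\delta .
\]
Apply~\eqref{refined} to the codewords in $\mathcal S_{B,B'}$ and~\eqref{atyp} to the others. If $1/\delta>|y|+1+|c_0(x)|$, the error probability $\mathrm P_{\mathrm e}$ of the code satisfies
\begin{equation}\label{final}
\frac{\mathrm P_{\mathrm e}-\Phi(x)}\rho\ge y-c_0(x)-\frac{\theta^2m_2^2}2+\frac{\theta m_2^2-\alpha}G\sum_{m:\,\BS_m\in\mathcal S_{B,B'}}\xi(\BS_m)-3\delta .
\end{equation}
The choice $\theta=\alpha/m_2^2$ removes the dependence on the codebook. Letting $\delta\to0$ gives the lower bound in~\eqref{main_pe} and completes the proof of (a).

For (c), take $\theta=0$ and average~\eqref{final} over the spherical ensemble. There $\chi_1=0$ and $\E\chi_2=-M(1+\beta^{-1})/(d+1)$, so $\E\xi\to0$. As in Step 3, $\chi(\BS)$ is bounded in $L^2$ and $\|\BK\|>B$ is negligible. Hence $\E[\xi;\BS\in\mathcal S_{B,B'}]=\BO(1/B')+o(1)$. Letting $M\to\infty$, then $B'\to\infty$, and then $\delta\to0$ proves (c). \qed

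\end{document}
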